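# Power-Law Loss of Information by Correlated Firing in Layered Associative Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast correlated firing destroys information in the layered associative memory model of Yamana and Okada. Each layer has $N$ deterministic sign neurons, stores $\alpha N$ random patterns, and receives a Gaussian common input of variance $\delta^2$. We fix $\alpha,\delta>0$ and let $N\to\infty$. We prove that the mutual information between a random cue and layer $L$ is $NL^{-\delta^2/\alpha+o(1)}$ for $1\ll L\le N^{\alpha/\delta^2-\epsilon}$. Without common input it remains of order $N$ for exponentially many layers. The channel capacity obeys a different law, with a transition at $\delta^2=\alpha$. The depth at which all $2^N$ initial states have merged, up to sign, is of order $N$ for $\delta^2>\alpha$ and is $N^{\alpha/\delta^2+o(1)}$ for $\delta^2\le\alpha$. For $\delta^2<\alpha$ we also obtain the exponent of the capacity at every intermediate polynomial depth.

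**Keywords:** synfire chain, common input, associative memory model, mutual information, channel capacity

## 1. Introduction

A synfire chain is a sequence of neuron pools in which each pool drives the next [1]. The neurons of a pool share their inputs, so their firing tends to become synchronous along the chain, as has been observed in vitro [2]. Synchrony can stabilize propagation [3], but it can also make deep layers insensitive to the stimulus [4]. A basic question is therefore how much information a long chain can carry when its firing is correlated.

Amari et al. showed that common input produces a broad distribution of activity in a pool [5]. The propagation of this distribution has been described by Markov chains for the number of firing neurons [6, 7]. Layered networks with embedded patterns were solved by Domany, Kinzel and Meir [8], and Derrida and Meir found that nearby states move apart in them [9]. Yamana and Okada added a common input to these networks [10]. They found that the overlap is no longer self-averaging, and that its distribution has a retrieval peak and a nonretrieval peak. These theories follow a few macroscopic variables, which do not tell us how many firing patterns can still be distinguished.

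Rigorous results on pairs of trajectories are known for sign networks with Gaussian weights. For independent weights, Das et al. proved that two trajectories separate and stay apart for exponentially many layers [11]. Jonasson, Steif and Zetterqvist also allowed a common component in the weights, and gave conditions for noise sensitivity and noise stability [12]. To our knowledge, the law by which information decays under common input has not been determined in any of these models.

In this paper we determine it for the model of ref. 10, for every loading rate $\alpha>0$ and every strength $\delta>0$ of the common input. Put
$$\gamma=\alpha/\delta^2 .$$
The following statements hold with probability tending to one as $N\to\infty$.

* A random cue transmits $NL^{-1/\gamma+o(1)}$ nats to layer $L$ when $1\ll L\le N^{\gamma-\epsilon}$. Beyond depth $N^{\gamma+\epsilon}$ it transmits asymptotically at most one bit.
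* If $\gamma>1$, the channel capacity at depth $N^\lambda$ is $N^{(\gamma-\lambda)/(\gamma-1)+o(1)}$ for $1\le\lambda<\gamma$, and exactly one bit for $\lambda>\gamma$.
* If $\gamma<1$, the capacity is of order $N$ up to depth $cN$ and exactly one bit from depth $CN$ on.

The heuristic reason is as follows. A large common input makes all but a fraction $q$ of the neurons take the same value. This happens about once in $q^{-\gamma}$ layers and leaves room for about $qN$ nats, which gives the first law. To reduce the capacity, each of about $e^{qN}$ remaining trajectories must undergo such an event. This takes about $Nq^{1-\gamma}$ layers, and the behavior of this number as $q\to0$ changes at $\gamma=1$. Most of our work goes into proving that there is no faster way to lose information.

## 2. Layered Associative Memory Model

The state $x^\ell\in\{\pm1\}^N$ of layer $\ell=0,1,\dots$ evolves by
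$$x_i^{\ell+1}=\operatorname{sgn}\Big(\sum_{j=1}^N J_{ij}^\ell x_j^\ell\Big),\qquad J_{ij}^\ell=\frac1N\sum_{\mu=1}^p\xi_i^{\ell+1,\mu}\xi_j^{\ell,\mu}+w_j^\ell , \tag{1}$$
where $p=\lfloor\alpha N\rfloor$ and $\operatorname{sgn}0=1$. The $\xi_i^{\ell,\mu}$ are uniform signs and $w_j^\ell\sim\mathcal N(0,\delta^2/N)$. All these variables are independent, and together we call them the *network*.

Let $\Xi^\ell$ be the $N\times p$ matrix of patterns of layer $\ell$, with rows $\xi_i^\ell$. In terms of the vector of overlaps $m^\ell$ and the common input $\eta^\ell$, eq. (1) reads
$$x_i^{\ell+1}=\operatorname{sgn}(\xi_i^{\ell+1}\cdot m^\ell+\eta^\ell),\qquad m^\ell=\frac1N(\Xi^\ell)^{\mathsf T}x^\ell,\qquad \eta^\ell=w^\ell\cdot x^\ell . \tag{2}$$

As in ref. 10, a *random cue* is $x_i^0=\omega_i\xi_i^{0,1}$. Here the $\omega_i$ are independent signs, independent of the network, with a fixed mean $m_0\in[0,1)$. For $m_0=0$ the cue is uniform.

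A given network defines a map $\Phi_L:x^0\mapsto x^L$. We study two quantities:
$$I_L=\text{the entropy of }\Phi_L(x^0)\text{ for a random cue},\qquad \mathcal C_L=\log\big|\Phi_L(\{\pm1\}^N)\big| .$$
Since $\Phi_L$ is deterministic, $I_L$ is the mutual information between layers $0$ and $L$. Its maximum over all input distributions is the channel capacity $\mathcal C_L$. Both are functions of the network and are nonincreasing in $L$.

For $\delta>0$, almost surely no input to a neuron vanishes, so $\Phi_L(-x)=-\Phi_L(x)$ and $\mathcal C_L\ge\log2$. We define the *merging depth* by
$$T=\min\{L:\ \mathcal C_L=\log 2\}.$$

Throughout, $N$ is large, and "w.h.p." means with probability tending to one as $N\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha,\delta,m_0$ and on auxiliary parameters that have been fixed.

## 3. Theory

### 3.1 Preliminaries

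Let $\mathcal F_\ell$ be generated by the cues, by $\Xi^0,\dots,\Xi^\ell$ and by $w^0,\dots,w^{\ell-1}$. Then $x^\ell$ and $m^\ell$ are $\mathcal F_\ell$-measurable, while $\eta^\ell\sim\mathcal N(0,\delta^2)$ is independent of $\mathcal F_\ell$. Along one trajectory the common inputs are thus independent. Given $\mathcal F_\ell$ and $w^\ell$, the neurons of layer $\ell+1$ are independent and identically distributed (i.i.d.).

Besides the usual Chernoff and Bernstein bounds, we use four known facts. For (F1), (F2) and (F4), see ref. 13.

**(F1)** If $\xi$ is uniform on $\{\pm1\}^p$ and $t>0$, then $\mathrm P(\xi\cdot u\ge t)\le e^{-t^2/2\|u\|^2}$.

**(F2)** There is a constant $K_0$ such that the event $\mathcal B_\ell=\{\|\Xi^\ell\|_{\rm op}\le K_0\sqrt N\}$ has probability at least $1-2e^{-N}$. One value of $K_0$ serves for all $\alpha\le1$. In particular, w.h.p. $\mathcal B_\ell$ holds for all $\ell$ up to any fixed power of $N$.

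**(F3)** (Bentkus [14].) Let $S$ be a sum of independent centered vectors $X_\mu\in\mathbb R^2$, with invertible covariance $\Sigma$. On every convex set, the law of $S$ differs from $\mathcal N(0,\Sigma)$ by at most $C\sum_\mu \mathrm E\|\Sigma^{-1/2}X_\mu\|^3$.

**(F4)** Let $X_1,\dots,X_M$ be centered and jointly Gaussian with variance $v$, and let $\mathrm E(X_i-X_j)^2\ge dv$ for $i\ne j$. Sudakov's inequality gives $\mathrm E\max X_i\ge c\sqrt{dv\log M}$. Gaussian concentration then gives $\mathrm P(\max X_i\le0)\le M^{-cd}$.

### 3.2 Probability of synchronous firing

We call a state *$q$-synchronous* if it differs from $\mathbf 1=(1,\dots,1)$ or from $-\mathbf 1$ at no more than $qN$ sites. The number of such states is at most
$$2\exp\big(qN\log(e/q)\big). \tag{3}$$

**Proposition 1.** *Let $\delta>0$ and fix $g>\gamma$. Let $0<q\le1/2$, and choose two states of layer $s$, possibly equal, in an $\mathcal F_s$-measurable way. Consider the event that $\mathcal B_s,\dots,\mathcal B_{s+n}$ hold and that there is no layer in $(s,s+n]$ at which both trajectories are $q$-synchronous. Given $\mathcal F_s$, this event has probability at most $\exp(-cq^g\lfloor n/2\rfloor)$.*

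*Proof.* It suffices to show that on $\mathcal B_\ell$, given $\mathcal F_\ell$, both trajectories are $q$-synchronous at layer $\ell+2$ with probability at least $cq^g$. Choose $\epsilon\in(0,1/8)$ so small that
$$A=(\sqrt{\alpha+\epsilon}+2K_0\sqrt\epsilon)^2<(1-4\epsilon)^2g\delta^2 .$$
If two states have overlap $r=x\cdot x'/N$, their common inputs satisfy
$$\pm\eta'=|r|\eta+\sqrt{1-r^2}\,\zeta , \tag{4}$$
where $\zeta$ is an independent copy of $\eta$.

*First step.* Choose $t_0$ with $e^{-t_0^2/2K_0^2}\le\epsilon/8$. With probability at least $c$ we have $\eta,\zeta\ge t_0$, and then both common inputs from layer $\ell$ have modulus at least $t_0$. Since $\|m^\ell\|\le K_0$, (F1) shows that each neuron opposes its common input with probability at most $\epsilon/8$. By Markov's inequality, both states of layer $\ell+1$ are then $\epsilon$-synchronous with probability at least $3/4$.

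The events $\mathcal B_{\ell+1}$ and $\|(\Xi^{\ell+1})^{\mathsf T}\mathbf 1/N\|^2\le\alpha+\epsilon$ have probability $1-o(1)$. When all these events occur, both overlap vectors of layer $\ell+1$ have squared norm at most $A$, and the two states have $|r|\ge1-4\epsilon$.

*Second step.* Put $t^2=2A\log(4/q)$. By eq. (4), both common inputs from layer $\ell+1$ have modulus at least $t$ with probability at least
$$\tfrac12\,\mathrm P\big(\eta\ge t/(1-4\epsilon)\big)\ge cq^g .$$
By (F1), each neuron then opposes its common input with probability at most $q/4$. By Markov's inequality, both states are $q$-synchronous with probability at least $1/2$. ∎

### 3.3 Lower bound on the cross-talk noise

The state of a layer depends on the patterns of that layer. We show that this dependence cannot push the variance of the cross-talk noise appreciably below $\alpha$, even if a small fraction of the patterns is discarded. For $B\subset\{1,\dots,p\}$, we write $u_B$ for the restriction of $u$ to $B$.

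**Lemma 1.** *Fix $a_1\in(0,\alpha)$. There is $\rho>0$ with the following property. Let $(\xi_i,f_i)_{i\le N}$ be i.i.d. copies of $(\xi,f)$, where $\xi$ is uniform on $\{\pm1\}^p$ and $f\in[-1,1]$ may depend on $\xi$ in any way. Put $q=\mathrm Ef^2$ and $u=N^{-1}\sum_if_i\xi_i$. With probability at least $1-Ce^{-cNq}$,*
$$\|u_B\|^2\ge a_1q\quad\text{for every }B\text{ with }|B^c|\le\rho N .$$

*Proof.* We may assume that $Nq$ exceeds a large constant, since otherwise the claim is trivial for large $C$. Fix small $\tau,\epsilon>0$ and put
$$t=\tau/\sqrt{Nq},\qquad G=\frac1p\sum_\mu\cos(tNu_\mu).$$

We first bound the mean of $G$. We have
$$\varphi_\mu:=\mathrm Ee^{\mathrm itf\xi^\mu}=\mathrm E\cos tf+\mathrm ib_\mu,\qquad b_\mu=\mathrm E[\xi^\mu\sin tf].$$
Bessel's inequality gives $\sum b_\mu^2\le t^2q\le1/N$. Hence $b_\mu^2\le N^{-3/2}$ for all but $\sqrt N$ indices. Moreover,
$$0\le \mathrm E\cos tf\le1-\frac{\tau^2}{2N}\Big(1-\frac{t^2}{12}\Big).$$
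Therefore $\mathrm EG\le p^{-1}\sum|\varphi_\mu|^N\le e^{-\tau^2/2}+\epsilon$.

Next we reveal the pairs $(\xi_i,f_i)$ one at a time. The $i$th martingale increment of $G$ is $U+V$ minus its conditional mean, where
$$U=(\cos tf_i-1)\frac1p\sum_\mu\operatorname{Re}z_\mu,\qquad V=-\sin (tf_i)\,\frac1p\sum_\mu\xi_i^\mu\operatorname{Im}z_\mu .$$
Here $z_\mu=\varphi_\mu^{N-i}\prod_{j<i}e^{\mathrm itf_j\xi_j^\mu}$ is already known, and $|z_\mu|\le1$.

Conditionally, $|U|\le1/(Nq)$ and $\mathrm EU^2\le1/(N^2q)$. By (F1), $V$ is sub-Gaussian with variance parameter at most $Ct^2/p\le C/(N^2q)$. By the Cauchy–Schwarz inequality, the conditional moment generating function of the increment is thus at most $e^{C\theta^2/(N^2q)}$ for $0\le\theta\le Nq$. Multiplying these bounds and taking $\theta=c\epsilon Nq$ gives
$$\mathrm P(G>\mathrm EG+\epsilon)\le e^{-cNq}.$$

Outside this event, the inequality $1-\cos z\le\min(z^2/2,2)$ gives, for all $B$ with $|B^c|\le\rho N$,
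$$\frac{\tau^2N}{2q}\|u_B\|^2\ge p\,(1-e^{-\tau^2/2}-2\epsilon)-2\rho N .$$
The claim follows by choosing first $\tau$, and then $\epsilon$ and $\rho$, small enough. ∎

### 3.4 Distance between two trajectories

Fix $0<a<a_1<\alpha$. For a constant $K\ge1$, we call a pair $m,m'\in\mathbb R^p$ *$D$-regular* if $\|m\|\le K$ and there is a set $B$ on which $m'_B=sm_B+v$, with $v\perp m_B$, $|s|\le K$ and
$$\|m_B\|^2\ge a_1,\quad \|m_B\|_\infty\le \frac K{\sqrt N},\quad \|v\|\ge\frac{\sqrt D}K,\quad\|v\|_\infty\le K\sqrt{\frac DN}. \tag{5}$$

**Lemma 2.** *For a suitable $K$ the following holds. Let $(\xi_i,x_i,x_i')_{i\le N}$ be i.i.d. copies of $(\xi,f,f')$, where $\xi$ is uniform and $f,f'\in\{\pm1\}$. Put $D=1-(\mathrm Eff')^2$. With probability at least $1-Ce^{-cND}$, the overlap vectors $m,m'$ of $x,x'$ are $D$-regular, and $x,x'$ agree at no fewer than $ND/8$ sites and differ at no fewer than $ND/8$ sites.*

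*Proof.* Both $\mathrm P(f=f')$ and $\mathrm P(f\ne f')$ are at least $D/4$. The statement about sites is therefore a Chernoff bound.

Let $r=\mathrm Eff'$, so that $\mathrm E(f'-sf)^2=D+(s-r)^2$ for every $s$. Put $u=m'-rm$. With the stated probability, $\|x'-rx\|^2\le2ND$ and the norm bound in (F2) holds. Then $\|m\|\le K_0$ and $\|u\|\le K_0\sqrt{2D}$. Let
$$B=\{\mu:\ |m_\mu|\le K_1/\sqrt N,\ \ |u_\mu|\le K_1\sqrt{D/N}\}.$$
For large $K_1$ we have $|B^c|\le3K_0^2N/K_1^2\le\rho N$. Lemma 1 then gives $\|m_B\|^2\ge a_1$.

Write $m'_B=sm_B+v$ with $v\perp m_B$. Then
$$|s-r|\le\|u_B\|/\|m_B\|\le K_0\sqrt{2D/a_1},\qquad v=u_B-(s-r)m_B .$$
This gives the required bounds on $|s|$ and $\|v\|_\infty$.

Finally, cover the interval $|s-r|\le K_0\sqrt{2D/a_1}$ by a deterministic net $\{s_j\}$ of mesh $\sqrt{a_1D}/(2K_0)$. It has a bounded number of points. Lemma 1, applied to each $(f'-s_jf)/(1+|s_j|)$, gives $\|(m'-s_jm)_B\|\ge\sqrt{a_1D}$ for all $j$, with the stated probability. Taking the $s_j$ nearest to $s$, we get $\|v\|\ge\sqrt{a_1D}/2$. ∎

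**Lemma 3.** *Let $m,m'$ be $D$-regular, where $C/N\le D\le1$ and $C$ is large. Let $\eta^2\le2a\log N$, and let $\eta'$ be arbitrary. For uniform $\xi$, put $f=\operatorname{sgn}(\xi\cdot m+\eta)$ and $f'=\operatorname{sgn}(\xi\cdot m'+\eta')$. Then*
$$1-(\mathrm Eff')^2\ge c\sqrt D\,e^{-\eta^2/2a}.$$

*Proof.* The left side equals $4\mathrm P(f=f')\mathrm P(f\ne f')$. It therefore suffices to bound each of these two probabilities below by $c\sqrt De^{-\eta^2/2a}$.

With probability at least $3/4$ we have $|\xi_{B^c}\cdot m_{B^c}|\le2K$. Condition on such a $\xi_{B^c}$. The inputs in the two trajectories are
$$h=\xi_B\cdot m_B+\theta,\qquad h'=sh+\|v\|Z+\theta',\qquad Z=\xi_B\cdot v/\|v\|,$$
where $\theta,\theta'$ are now constants and $|\theta|\le|\eta|+2K$. Put $\chi=\operatorname{sgn}\theta'$ and $\Delta=\sqrt D/K^2$, and consider
$$E_\pm=\{0<\pm h<\Delta,\ \ 1<\chi Z<2\}.$$
Since $|s|\Delta\le\|v\|$, we have $f'=\chi$ on both events, whereas $f=\pm1$ on $E_\pm$. So $f=f'$ on one of them and $f\ne f'$ on the other.

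Let $\sigma^2=\|m_B\|^2\in[a_1,K^2]$ and $\beta=-\theta/\sigma^2=O(\sqrt{\log N})$. Let $\tilde{\mathrm P}$ be the law of $\xi_B$ tilted by $e^{\beta\xi_B\cdot m_B}$. Under $\tilde{\mathrm P}$ the coordinates are independent, with means
$$\tanh\beta m_\mu=\beta m_\mu+O(|\beta|^3N^{-3/2}).$$
By eq. (5) and $v\perp m_B$, the vector $(h,Z)$ has mean $o(1)$ and covariance $\operatorname{diag}(\sigma^2,1)+o(1)$. Its summands are $O(N^{-1/2})$. Hence (F3) gives
$$\tilde{\mathrm P}(E_\pm)\ge c\Delta-O(N^{-1/2})\ge c\sqrt D ,$$
where we used that $ND$ is large.

On $E_\pm$ we have $|h|\le1$. Since $\log\cosh z\ge z^2/2-z^4/12$,
$$\frac{d\mathrm P}{d\tilde{\mathrm P}}=e^{-\beta(h-\theta)}\prod_{\mu\in B}\cosh\beta m_\mu\ge\exp\Big(-\frac{\theta^2}{2\sigma^2}-|\beta|-o(1)\Big)\ge ce^{-\eta^2/2a}.$$
The last step uses $a<a_1\le\sigma^2$. ∎

Lemma 3 leads us to attach to each trajectory the process
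$$Y_0=0,\qquad Y_{\ell+1}=\frac12Y_\ell+\frac{(\eta^\ell)^2}{2a},\qquad Y^*_\ell=\max_{k\le\ell}Y_k .$$
For $\delta>0$ and $0<\kappa<a/\delta^2$, the independence of the common inputs gives
$$\mathrm E[e^{\kappa Y_t}\mid\mathcal F_s]\le A_\kappa e^{\kappa Y_s}\quad(t\ge s),\qquad A_\kappa=\prod_{i\ge0}\Big(1-\frac{\kappa\delta^2}{2^ia}\Big)^{-1/2}<\infty . \tag{6}$$
Since $a<\alpha$ is arbitrary, $\kappa$ can be any number in $(0,\gamma)$.

**Proposition 2.** *Let $\delta\ge0$. Take two independent random cues, and compute $Y$ along the first trajectory. Let $d_\ell$ be the fraction of sites at which the trajectories differ in layer $\ell$. There is $c_*>0$ such that, for all $y\ge0$ and $L\ge1$,*
$$\mathrm P\big(\exists\,\ell\le L:\ Y_\ell^*\le y,\ d_\ell<c_*e^{-Y_\ell}\big)\le CL\exp(-cNe^{-y}).$$

*Proof.* We may assume that $Ne^{-y}$ exceeds a large constant. Lemma 2 applies to layer $0$ with $D_0=1-m_0^4$. Given $\mathcal F_\ell$ and $w^\ell$, it applies to layer $\ell+1$, and the parameter $D_{\ell+1}$ is the quantity bounded in Lemma 3. Let $c_0$ be the constant in that bound, and put $c_1=\min(c_0^2,D_0)$.

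Suppose that $Y^*_{\ell+1}\le y$, that $D_\ell\ge c_1e^{-Y_\ell}$, and that the conclusion of Lemma 2 holds at layer $\ell$. Then $ND_\ell$ is large and $(\eta^\ell)^2\le2ay\le2a\log N$. By Lemma 3,
$$D_{\ell+1}\ge c_0\sqrt{c_1}\,e^{-Y_{\ell+1}}\ge c_1e^{-Y_{\ell+1}} .$$
The conclusion of Lemma 2 therefore fails at layer $\ell+1$ with conditional probability at most $C\exp(-cNe^{-y})$. The same bound holds at layer $0$. Summing over the first layer of failure proves the claim with $c_*=c_1/8$. ∎

### 3.5 Selection of states with small common input

All trajectories share the vector $w^\ell$, so a single unusual layer might synchronize all of them at once. The next lemma excludes this for a large separated set. It is a version of the estimates for adding one constraint to a perceptron, due to Talagrand for half-spaces [15] and to Nakajima and Sun for intervals [16]. The idea of reaching an interval through many one-sided steps comes from that line of work.

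**Lemma 4.** *Fix $\delta,d>0$. There is $K_2$ with the following property. Let $\Lambda\ge1$, and let $S$ be a set of at least $e^{K_2\Lambda^2}$ states, any two of which differ at $dN$ sites or more. Let $w$ have independent $\mathcal N(0,\delta^2/N)$ entries. With probability at least $1-C\Lambda e^{-\Lambda}$,*
$$\#\{x\in S:\ |w\cdot x|\le1/4\}\ge e^{-K_2\Lambda^2}|S| .$$

*Proof.* Write $w=w_1+\dots+w_n$ with i.i.d. centered Gaussian terms. Take $M_0=\lceil e^{C_1\Lambda}\rceil$ and then $n=\lceil C_2\Lambda\rceil$, with $C_1$ and $C_2$ large.

Consider a group of $M_0$ elements of $S$. By (F4), the probability that $w_k\cdot x\le0$ throughout the group is at most $e^{-\Lambda}$. The probability that $|w_k\cdot x|>1/4$ for some member is at most $2M_0e^{-n/32\delta^2}\le e^{-\Lambda}$. So, with probability at least $1-2e^{-\Lambda}$, the group has a member with $w_k\cdot x\in[0,1/4]$. The same is true for $[-1/4,0]$.

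We construct sets $S=S_0\supset S_1\supset\dots\supset S_n$ such that $|(w_1+\dots+w_k)\cdot x|\le1/4$ on $S_k$. On at least half of $S_{k-1}$, the partial sums have the same sign. Divide this part into groups of size $M_0$, discarding the remainder. There are at least $|S_{k-1}|/4M_0$ groups. Now reveal $w_k$. From each group keep, if possible, one member whose increment has the opposite sign and modulus at most $1/4$.

By Markov's inequality, $|S_k|\ge|S_{k-1}|/8M_0$ with probability at least $1-4e^{-\Lambda}$. Choose $K_2$ so that $(8M_0)^n\le e^{K_2\Lambda^2}$. Then the sets are large enough at every step, and $S_n$ has the required size. ∎

## 4. Results

### 4.1 Mutual information

**Theorem 1.** *Fix $\alpha>0$, $m_0\in[0,1)$ and $\epsilon>0$.*

*(a) If $\delta>0$, $L\to\infty$ and $L\le N^{\gamma-\epsilon}$, then*
$$\frac{\log(N/I_L)}{\log L}\longrightarrow\frac{\delta^2}{\alpha}\quad\text{in probability.}$$

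*(b) If $\delta>0$ and $L\ge N^{\gamma+\epsilon}$, then w.h.p. $I_L\le\log2+o(1)$.*

*(c) If $\delta=0$, then w.h.p. $I_L\ge cN$ for all $L\le e^{cN}$.*

*Proof.* (a) For the upper bound, fix $g>\gamma$ and put $q=(L^{-1}\log^2L)^{1/g}$. We apply Proposition 1, (F2) and Markov's inequality. W.h.p. the network is such that a random cue avoids $q$-synchronous states in layers $1,\dots,L$ with probability at most $e^{-c\log^2L}\le L^{-1/\gamma}$.

For every other cue, $x^L$ is determined by the first $q$-synchronous layer and the state there. By eq. (3),
$$I_L\le\log2+\log(2L)+qN\log(e/q)+NL^{-1/\gamma}\le NL^{-1/g+o(1)} .$$
Here we used $NL^{-1/\gamma}\ge N^{\epsilon/\gamma}\gg\log L$. Now let $g\downarrow\gamma$.

For the lower bound, fix $\kappa\in(\gamma-\epsilon,\gamma)$ and define $y$ by $e^{\kappa y}=L\log L$. Then $Ne^{-y}\ge N^c$, and eq. (6) gives $\mathrm P(Y_L^*>y)\to0$. Let $\pi(x)$ be the probability, given the network, that an independent cue has the same image under $\Phi_L$ as $x$. Proposition 2 gives
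$$\mathrm E[\pi(x^0);\,Y_L^*\le y]\le CL\exp(-cNe^{-y}).$$
By Markov's inequality, $-\log\pi(x^0)\ge cNe^{-y}$ w.h.p. over the network and the cue. Hence, w.h.p. over the network, this inequality has conditional probability at least $1/2$. Since $I_L$ is the conditional mean of $-\log\pi(x^0)\ge0$, we get
$$I_L\ge cN(L\log L)^{-1/\kappa}.$$
Now let $\kappa\uparrow\gamma$.

(b) Apply Proposition 1 to two independent cues, with $q=1/(2N)$, $g=\gamma+\epsilon/2$ and $n=\lfloor N^{\gamma+\epsilon}\rfloor$. The only $q$-synchronous states are $\pm\mathbf 1$. So, w.h.p. over the network, the two outputs agree up to sign with probability at least $1-N^{-2}$. Then some pair $\{z,-z\}$ carries probability at least $1-N^{-2}$, which gives the claim.

(c) Here $Y\equiv0$. Proposition 2 with $y=0$ gives $\mathrm E\pi(x^0)\le CLe^{-cN}$. We conclude as in (a), using that $I_L$ is nonincreasing. ∎

### 4.2 Channel capacity

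**Theorem 2.** *Fix $\alpha,\delta>0$.*

*(a) W.h.p. $\mathcal C_L\ge cN$ for all $L\le cN$.*

*(b) If $\gamma>1$ and $L=\lfloor N^\lambda\rfloor$ with a fixed $\lambda\in[1,\gamma)$, then*
$$\frac{\log\mathcal C_L}{\log N}\longrightarrow\frac{\gamma-\lambda}{\gamma-1}\quad\text{in probability.}$$

*(c) If $\gamma<1$, then w.h.p. $cN\le T\le CN$. If $\gamma\ge1$, then $\log T/\log N\to\gamma$ in probability.*

*Proof of the upper bounds.* Fix $g>\gamma$, with $g<1$ if $\gamma<1$. Let $j_*$ be the least integer with $2^{j_*}>N$. Put
$$H_j=2^{-j}N\log(e2^j)+(g+3)\log N,\qquad n_j=\lceil C_1H_{j-1}2^{jg}\rceil,\qquad L_j=n_1+\dots+n_j .$$
We choose $C_1$ so that the bound of Proposition 1, with $q=2^{-j}$ and $n=n_j$, is at most $e^{-3H_{j-1}}$. Only polynomially many layers occur below, so w.h.p. all the events $\mathcal B_\ell$ hold.

We claim that w.h.p. $\mathcal C_{L_j}\le H_j$ for all $j\le j_*$. This is clear for $j=0$. Suppose it holds for $j-1$, and take a union bound over the states reachable at layer $L_{j-1}$. Except with probability $e^{-2H_{j-1}}\le N^{-6}$, each of them becomes $2^{-j}$-synchronous within $n_j$ layers. Its state at layer $L_j$ is determined by the layer and the state at which this happens. By eq. (3),
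$$\mathcal C_{L_j}\le\log(2n_j)+2^{-j}N\log(e2^j)\le H_j .$$
This proves the claim.

Next apply Proposition 1, with $q=2^{-j_*}<1/N$, to all pairs of states reachable at layer $L_{j_*}$. There are at most $e^{2H_{j_*}}\le N^C$ pairs. After $CN^g\log N$ further layers, w.h.p. every pair agrees up to sign. Thus
$$T\le L_{j_*}+CN^g\log N,\qquad n_j\le C(j2^{-j}N+\log N)2^{jg}.$$

If $g<1$, summation gives $T\le CN$. If $g>1$, then for $j\le j_*$,
$$L_j\le CN2^{j(g-1)}\log N,\qquad H_j\le CN2^{-j}\log N .$$
It follows that $T\le CN^g\log N$. For $1<\lambda<\gamma$, we can take $2^j=N^{(\lambda-1)/(g-1)-o(1)}$ with $L_j\le L$, which gives $\mathcal C_L\le N^{(g-\lambda)/(g-1)+o(1)}$. Now let $g\downarrow\gamma$. For $\lambda=1$ the bound $\mathcal C_L\le N$ suffices.

*Proof of the lower bounds.* Fix $\kappa\in(0,\gamma)$, a number $a\in(\kappa\delta^2,\alpha)$, and a constant $y_0\ge1/(16a)$. Let $y\ge y_0$ be a level with $Ne^{-y}\ge N^c$. Draw
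$$M=\lceil\exp(c_2Ne^{-y})\rceil$$
independent cues, where $c_2$ is small. Define the $\mathcal F_\ell$-measurable sets
$$G_\ell=\{\text{cues with }Y^*_\ell\le y\},\qquad Q_\ell=\{\text{cues in }G_\ell\text{ with }Y_\ell\le y_0\}.$$
The sets $G_\ell$ decrease, and $|Q_0|=M$. A cue in $Q_\ell$ with $|\eta^\ell|\le1/4$ belongs to $Q_{\ell+1}$. W.h.p. the following two properties hold for all $\ell\le N^{\gamma+1}$.

**(P1)** The cues in $G_\ell$ have distinct states at layer $\ell$, so that $\mathcal C_\ell\ge\log|G_\ell|$. The states of any two cues in $Q_\ell$ differ at $c_*e^{-y_0}N$ sites or more.

**(P2)** If $|Q_\ell|\ge\sqrt M$, then $|Q_{\ell+1}|\ge e^{-K_2\log^4N}|Q_\ell|$.

Property (P1) follows from Proposition 2 by a union bound over the $M^2$ pairs. For (P2), let $\mathcal E_\ell\in\mathcal F_\ell$ be the event that $|Q_\ell|\ge\sqrt M$ and that $Q_\ell$ is separated as in (P1). On $\mathcal E_\ell$, apply Lemma 4 to $w^\ell$ with $\Lambda=\log^2N$. The failure probability is smaller than any power of $1/N$, so a union bound over $\ell$ gives (P2).

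*Part (a).* Take $y=y_0=1/(16a)$, so that $Q_\ell=G_\ell$. Put
$$Z_\ell=\min\{\log(|Q_\ell|/|Q_{\ell+1}|),\ K_2\log^4N\}\quad\text{on }\mathcal E_\ell,$$
and $Z_\ell=0$ otherwise. For all $\Lambda\ge1$,
$$\mathrm P(Z_\ell>K_2\Lambda^2\mid\mathcal F_\ell)\le C\Lambda e^{-\Lambda}.$$
This is Lemma 4 for $\Lambda\le\log^2N$, and it is trivial for larger $\Lambda$. The conditional second moments of $Z_\ell$ are therefore bounded.

Take $L=\lfloor cN\rfloor$ with $c$ small. Chebyshev's inequality for the associated martingale gives $\sum_{\ell<L}Z_\ell\le CL\le\frac12\log M$ w.h.p. By (P1), (P2) and induction on $\ell\le L$,
$$\log|Q_\ell|=\log M-\sum_{k<\ell}Z_k\ge\tfrac12\log M .$$
Since $\log M\ge cN$, this proves (a).

*Part (b).* Choose $\kappa\in(\lambda,\gamma)$ and $b$ with $(\lambda-1)/(\kappa-1)<b<1$. Take $y=b\log N$ and $y_0$ large. Put $k=\lceil\log^2N\rceil$ and $n=\lfloor c_3N^{b\kappa}\rfloor$, where $c_3$ is small. We divide the chain into stretches of at most $n$ layers, and use (P2) only in the last $k$ layers of each stretch.

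First we show that most cues return to $Y\le y_0$ in every window of $k$ layers. Let $t>s+k$. The recursion for $Y$ gives
$$\sum_{\ell=t-k}^{t-1}Y_\ell\le2Y_{t-k}+\frac1a\sum_{\ell=t-k}^{t-1}(\eta^\ell)^2 .$$
Multiply by $\kappa/2$, exponentiate, and use eq. (6). For a cue in $Q_s$ we obtain
$$\mathrm P(Y_\ell>y_0\text{ for all }\ell\in[t-k,t-1]\mid\mathcal F_s)\le e^{\kappa y_0}A_\kappa^{k+1}e^{-\kappa y_0k/2}\le e^{-k}.$$
By Markov's inequality and a union bound, the following holds w.h.p.

**(P3)** Whenever $s+k<t\le N^{\gamma+1}$, at least three quarters of $Q_s$ have $Y_\ell\le y_0$ for some $\ell\in[t-k,t-1]$.

Now define stopping times by $s_0=0$ and
$$s_{j+1}=\min\{t>s_j:\ t=s_j+n\ \text{ or }\ |Q_{s_j}\cap G_t|<\tfrac12|Q_{s_j}|\}.$$
By eq. (6), a cue in $Q_s$ lies outside $G_{s+n}$ with conditional probability at most $nA_\kappa e^{\kappa(y_0-y)}\le1/4$. Markov's inequality gives
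$$\mathrm P(s_{j+1}=s_j+n\mid\mathcal F_{s_j})\ge1/2 .$$
Put $R=4\lceil L/n\rceil+k$. The number of stretches of full length among the first $R$ dominates a binomial variable with parameters $R$ and $1/2$. Hence w.h.p. $L\le s_R\le N^{\gamma+1}$.

We claim that, under (P2) and (P3),
$$|Q_{s_{j+1}}|\ge e^{-C\log^6N}|Q_{s_j}| \tag{7}$$
as long as the right side is at least $\sqrt M$. Write $s=s_j$ and $t=s_{j+1}$. If $t-s\le k$, apply (P2) at most $k$ times. Otherwise, note that at least half of $Q_s$ lies in $G_{t-1}$. By (P3), at least a quarter of $Q_s$ then lies in $Q_{t-k}\cup\dots\cup Q_{t-1}$. So $|Q_\ell|\ge|Q_s|/4k$ for some $\ell\in[t-k,t-1]$. Applying (P2) from layer $\ell$ to layer $t$ proves eq. (7).

Our choice of $b$ means that $\lambda-b\kappa<1-b$. Hence $R\log^6N=o(N^{1-b})=o(\log M)$, and eq. (7) can be iterated $R$ times. We conclude that
$$|G_L|\ge|Q_{s_R}|\ge\sqrt M ,$$
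so $\mathcal C_L\ge cN^{1-b}$ by (P1). Letting $b\downarrow(\lambda-1)/(\kappa-1)$ and $\kappa\uparrow\gamma$ proves (b).

The lower bounds in (c) follow from (a) when $\gamma\le1$, and from (b) when $\gamma>1$. ∎

For $\delta^2>\alpha$, the two theorems give very different answers in the range $N^{\gamma+\epsilon}\le L\le cN$. A random cue transmits asymptotically at most one bit there, while a suitable set of cues still transmits order $N$ bits. The parameters $\alpha=\delta=0.2$ simulated in ref. 10 lie on the other side of the transition. They give $\gamma=5$, so that $I_L=NL^{-1/5+o(1)}$ in the range of Theorem 1(a), and $T=N^{5+o(1)}$.

### 4.3 Lifetime of the retrieval state

The same estimates show how long uninterrupted retrieval can last. We say that an initial state is *retrieved through layer $L$* if its overlap with the first pattern satisfies $m^{\ell,1}\ge3/4$ for all $\ell\le L$.

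**Theorem 3.** *Fix $\alpha,\delta>0$.*

*(a) A random cue is retrieved through layer $L$ with probability at most $Ce^{-cL}+o(1)$. W.h.p. no initial state is retrieved through layer $CN$.*

*(b) There is an absolute constant $\alpha_0>0$ such that, if $\alpha\le\alpha_0$, then w.h.p. at least $e^{cN}$ initial states are retrieved through layer $cN$.*

*Proof.* (a) W.h.p. $|\sum_i\xi_i^{\ell,1}|<N/4$ for all $\ell\le N^2$. Then every $\frac14$-synchronous state in these layers has overlap less than $3/4$. Proposition 1 with $q=1/4$ gives the first claim. A union bound over the $2^N$ initial states gives the second.

(b) Put $e_0=e^{-1/(18\sigma_0^2)}$. Choose $\sigma_0$ and then $\alpha_0$ so small that
$$e_0\le1/16,\qquad 2\sqrt{\alpha_0}+2K_0\sqrt{2e_0}\le\sigma_0 .$$
Call a state *close* if it differs from the first pattern of its layer at no more than $2e_0N$ sites.

W.h.p., in each layer $\ell\le N$, the event $\mathcal B_\ell$ holds and the overlaps of the first pattern with the other patterns form a vector of norm at most $2\sqrt\alpha$. In such a layer a close state has $m^{\ell,1}\ge3/4$, and its remaining overlaps have norm at most $\sigma_0$. If also $(\eta^\ell)^2\le1/8$, then $m^{\ell,1}-|\eta^\ell|>1/3$. By (F1), each neuron of the next layer is then wrong with probability at most $e_0$. So the next state is close except with probability $e^{-e_0N/3}$.

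Now use the construction of Theorem 2(a) with $m_0=1-2e_0$ and $c_2<e_0/6$. Each cue is close except with probability $e^{-e_0N/3}$. The cues in $Q_L$ have $(\eta^\ell)^2\le2ay_0=1/8$ for all $\ell<L$. A union bound over the $M$ cues and the layers shows that w.h.p. all cues in $Q_L$ remain close through layer $L=\lfloor cN\rfloor$. They are distinct, and there are at least $\sqrt M$ of them. ∎

## 5. Summary

We determined the exponents that govern the transmission of information through a layered associative memory with common input. Without common input, order $N$ nats survive for exponentially many layers. Any fixed amount of common input changes this. Rare events of synchronous firing make the mutual information decay with the exponent $\delta^2/\alpha$, so a larger loading rate slows the decay.

The channel capacity is carried by rare cues that avoid these events. It falls to one bit at depth $N^{\max(1,\,\alpha/\delta^2)+o(1)}$, with a transition where the variance of the common input equals the loading rate. Uninterrupted retrieval is much shorter for a typical cue, and lasts a number of layers that is bounded in probability. At small loading, selected cues sustain it for order $N$ layers.

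These results concern deterministic neurons and a decoder that knows the network. The effect of independent noise in each neuron and the factors hidden in the $o(1)$ terms remain open.
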